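\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\M}{\mathcal{M}}

\title{Rate-Optimal Feature Screening Using Restricted Mean Survival Time for Right- and Interval-Censored Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lam and Liu proposed to screen ultrahigh-dimensional features by comparing stratified and overall restricted mean survival times (RMST). Their sure screening theorem treats right-censored data, bounds the stratum probabilities away from zero and assumes a fixed gap between signal and noise. They left interval censoring open. We prove a sub-Gaussian inequality for their index, without either assumption, under both right censoring and mixed case interval censoring. With $n$ subjects and $p$ features, signals of order $\sqrt{\log p/n}$ are separated from noise. No procedure improves this order, even with uncensored data. The main step is a finite-sample linear expansion of the RMST of Turnbull's estimator, with remainder of order $n^{-2/3}\log n$ and exponential tails. It holds uniformly over all failure time distributions when the density of consecutive visits is positive on the diagonal. For separated visits and current status data it needs only a lower bound on the failure density. The null limit law of the two-sided index is also obtained.
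\end{abstract}

\section{Introduction}
Genomic studies of survival often record far more features than patients, and marginal screening \cite{fan} is the usual first reduction. In many such studies the event, for instance disease progression, is detected only at clinic visits. The failure time is then interval-censored, and with continuously distributed visit times its distribution function cannot be estimated at the root-$n$ rate. It is natural to ask whether screening by effects on survival must then lose power in order of magnitude.

For right-censored data there are many model-free procedures, including censored rank screening \cite{song}, the survival impact index \cite{li} and a recent method based on Chatterjee's correlation \cite{xim}. Chen, Lam and Liu \cite{cll} introduced an index built on the RMST, which detects non-monotone effects and is measured in units of lifetime. Their Theorem 2 gives sure screening under three conditions. The first bounds the probabilities of the upper strata, and of survival within them, away from zero. No continuous feature satisfies this over its whole range. The second is a fixed gap between active and inactive features. The third is a signal of at least $c_0n^{-\phi}$ with $\phi<1/2$. For interval-censored data they used Turnbull's estimator \cite{turnbull}, reported simulations and left the theory open.

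Other methods exist for interval-censored data. Hu et al.\ \cite{hu} and Zhong et al.\ \cite{zhong} compare entire estimated distribution functions. The distance correlation methods of \cite{zdls,lcst} work with the censored observations directly, so their measure of signal depends on the visit schedule. Pak et al.\ \cite{pak} assume a Cox model with fixed nonzero coefficients. Asymptotic normality of smooth functionals of Turnbull's estimator is known for one visit \cite{hw} and for two visits \cite{gg97,gg99}; see \cite{zwy} for the RMST. Those limit theorems concern a fixed, regular failure distribution. Screening needs exponentially small error probabilities, uniformly over the distributions in all strata. To our knowledge no such bound was available at the root-$n$ scale.

This paper strengthens Theorem 2 of \cite{cll} in three ways. First, it extends to mixed case interval censoring \cite{sy}, with an error exponent of the same order as for uncensored data. Second, the lower bounds on the strata and the fixed gap are removed. For right censoring and continuous features, the concentration bound needs only a positive chance of follow-up to the restriction time. Third, the required signal is lowered to order $\sqrt{\log p/n}$, which is shown to be optimal.

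Section 2 defines the index and gives the finite-sample results for the RMST. Section 3 contains the screening theorem and the lower bound. Section 4 discusses their scope. Proofs are in the Appendix.

\section{RMST Difference Measure}
Let $T>0$ be a failure time with law $\mu$, and let $\boldsymbol X=(X_1,\dots,X_p)^T$. We observe $n$ independent subjects, and censoring is independent of $(T,\boldsymbol X)$. For a fixed restriction time $\tau$, the RMST is
\[
\theta=\theta(\mu)=\int (t\wedge\tau)\,d\mu(t).
\]
Fix $0<\kappa\le1\le L$. A \emph{constant} is a positive number depending only on $(\tau,\kappa,L)$, and $\lesssim$ denotes inequality up to a constant factor.

Under right censoring we observe $Y=T\wedge C$ and $\Delta=I(T\le C)$. The estimator is $\hat\theta=\int_0^\tau\hat S(t)\,dt$, where $\hat S$ is the Kaplan--Meier curve, held constant after the last observation.

\begin{condition}[Right censoring]\label{c1}
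$P(C\ge\tau)\ge\kappa$.
\end{condition}

Under interval censoring a subject has a random number $K\ge0$ of visits $0<V_1<\dots<V_K\le\tau$. Thus $\tau$ is the end of follow-up, or later visits are discarded. The visits cut $(0,\infty)$ into $K+1$ \emph{cells}, open on the left, and we observe the cell $A$ that contains $T$. For a set $\mathcal B$ of intervals, let $H(\mathcal B)$ be the expected number of cells belonging to $\mathcal B$. Then $A$ has density $f_\mu(I)=\mu(I)$ with respect to $H$. We take $\hat\theta=\theta(\hat\mu)$, where $\hat\mu$ is any maximizer of $\prod_i\sigma(A_i)$ over probability laws $\sigma$. In particular, mass may be spread linearly over Turnbull's bounded innermost intervals.

\begin{condition}[Interval censoring]\label{c2}
$EK^2\le L$. The measure $H$ has Lebesgue densities $h(u,v)$, $h_0(v)$ and $h_1(u)$ on cells of the forms $(u,v]$, $(0,v]$ and $(u,\infty)$, where $u,v\in(0,\tau]$. With $h$ extended symmetrically:
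\begin{enumerate}
\item[(a)] $h,h_0,h_1\le L$; the functions $h_0,h_1$ are $L$-Lipschitz; $h$ is $L$-Lipschitz on $\{|u-v|\le\kappa\}$; and $\int_0^\tau|h(u,v)-h(u',v)|\,dv\le L|u-u'|$.
\item[(b)] The visit intensity $g(t)=h_0(t)+\int_0^th(u,t)\,du$ is at least $\kappa$ on $(0,\tau]$.
\end{enumerate}
\end{condition}

Each visit ends one cell and starts another, so also $g(t)=h_1(t)+\int_t^\tau h(t,v)\,dv$. Under Condition \ref{c2} we call $\mu$ \emph{admissible} if
\begin{equation}\label{adm}
\mu(dt)+h(t,t)\,dt\ \ge\ \kappa\,dt\qquad\text{on }(0,\tau].
\end{equation}
Under Condition \ref{c1} every law is called admissible.

If $h(t,t)\ge\kappa$, then \eqref{adm} holds for every $\mu$, including laws with atoms, gaps or singular parts. Examples are Poisson visits with a positive Lipschitz rate, and two visits with a positive Lipschitz density on the closed triangle. Condition \ref{c2} also covers one visit with a positive Lipschitz density, and separated designs such as two visits uniform on $\{v-u\ge w\}$ with $0<w<\tau/2$. For these, \eqref{adm} is a lower bound on the absolutely continuous part of $\mu$.

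\begin{theorem}\label{t1}
Let $\mu$ be admissible. There are constants $B,B',c$ such that the following hold for all $n\ge1$.
\begin{enumerate}
\item[(i)] Under Condition \ref{c2} there is a function $\psi$, not depending on $n$, with $|\psi|\le B$ and $E\psi(A)=0$, such that for all $x\ge0$
\[
P\bigg(\Big|\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi(A_i)\Big|>B'\Big\{\frac{\log(en)}{n^{2/3}}+\frac xn\Big\}\bigg)\le4e^{-x}.
\]
\item[(ii)] Under Condition \ref{c1} or \ref{c2}, $P(|\hat\theta-\theta|>\epsilon)\le B'e^{-cn\epsilon^2}$ for all $\epsilon>0$.
\end{enumerate}
Under Condition \ref{c2} the bounds hold simultaneously for all maximizers $\hat\mu$.
\end{theorem}

By Lemma \ref{l1} below, $\psi$ is both a score and a gradient of $\theta$. It is therefore the efficient influence function, and Theorem \ref{t1} gives efficiency of the Turnbull RMST without any smoothness of $\mu$.

Let $\theta_j^1(x)$ and $\theta_j^2(x)$ be the RMSTs given $X_j\ge x$ and given $X_j<x$. They are set equal to $\theta$ when the event has probability zero. Let $\hat\theta_j^1(x)$ and $\hat\theta_j^2(x)$ be the estimators computed within these strata. Following \cite{cll}, we ignore strata of at most five subjects, by setting their estimators equal to $\hat\theta$. The index of \cite{cll} and its estimator are
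\[
d_j=\sum_{k=1}^2E\big|\theta_j^k(X_j)-\theta\big|,\qquad
\hat d_j=\frac1n\sum_{i=1}^n\sum_{k=1}^2\big|\hat\theta_j^k(X_{ji})-\hat\theta\big|.
\]
In \cite{cll} a limit law is given for each of the two halves of $\hat d_j$, but not for their sum. Under independence the sum has the following limit.

\begin{corollary}\label{k1}
Let $X_j$ be continuous and independent of $T$, with $\mu$ and the censoring law fixed. Assume Condition \ref{c2} with $\mu$ admissible, or Condition \ref{c1} with $P(Y>\tau)>0$. Let $\sigma_0^2$ be the asymptotic variance of $\sqrt n(\hat\theta-\theta)$, and let $\mathbb B$ be a standard Brownian bridge. Then
\[
\sqrt n\,\hat d_j\ \xrightarrow{d}\ \sigma_0\int_0^1\frac{|\mathbb B(u)|}{u(1-u)}\,du .
\]
\end{corollary}

\section{Sure Independence Screening Using the RMST Index}
\subsection{Sure Screening Property}
Let $\M_*$ be the set of active features and $s_n=|\M_*|$. For a threshold $\gamma_n>0$, select $\hat\M=\{j:\hat d_j\ge\gamma_n\}$. The dimension and all distributions may change with $n$.

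\begin{condition}\label{c3}
For all $j$ and $x$:
\begin{enumerate}
\item[(a)] $P(X_j\le x)\le L\,P(X_j<x)$ whenever $P(X_j<x)>0$;
\item[(b)] the laws of $T$ given $X_j\ge x$ and given $X_j<x$ are admissible whenever they are defined.
\end{enumerate}
\end{condition}

Part (a) holds for every continuous feature, and for discrete features whose lowest value has probability at least $1/L$. Some restriction on ties is needed. If $X_j$ is binary with $P(X_j=0)=1/n$, the stratum $\{X_j=0\}$ has weight nearly one in $d_j$, yet it is empty with probability about $1/e$. Part (b) is automatic under right censoring, and under interval censoring with $h(t,t)\ge\kappa$.

\begin{theorem}\label{t2}
Assume Condition \ref{c1} or \ref{c2}, and Condition \ref{c3}. There are constants $b_1,b_2$ such that, for all $n$, $j$ and $\epsilon>0$,
\begin{equation}\label{conc}
P(|\hat d_j-d_j|>\epsilon)\le b_1\exp(-b_2n\epsilon^2).
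\end{equation}
Consequently, if $\min_{j\in\M_*}d_j\ge2\gamma_n$, then
\[
P(\M_*\subset\hat\M)\ge1-s_nb_1\exp(-b_2n\gamma_n^2).
\]
\end{theorem}

\begin{corollary}[Controlling false discoveries]\label{k2}
Under Condition \ref{c1} or \ref{c2}, and Condition \ref{c3}, with probability at least $1-pb_1\exp(-b_2n\gamma_n^2/4)$,
\[
\{j:d_j\ge2\gamma_n\}\subset\hat\M\subset\{j:d_j\ge\gamma_n/2\}
\qquad\text{and}\qquad|\hat\M|\le\frac2{\gamma_n}\sum_jd_j .
\]
\end{corollary}

The choice $\gamma_n=c_0n^{-\phi}/2$ gives the conclusion of Theorem 2 of \cite{cll} for every $\phi<1/2$, now under both kinds of censoring. The choice $\gamma_n=\{8\log p/(b_2n)\}^{1/2}$ makes the probability in Corollary \ref{k2} at least $1-b_1/p$. On that event $\hat\M=\M_*$, provided active features have $d_j\ge2\gamma_n$ and the others have $d_j<\gamma_n/2$.

Under right censoring the proof controls the whole survival curve on $[0,\tau]$. It therefore allows different fixed restriction times $\tau_j^1,\tau_j^2\le\tau$ in the two halves of the index. The implementation in \cite{cll} stops each pair of integrals at the last failure $\hat\tau$ observed in the stratum. We take this failure within $(0,\tau]$, with $\hat\tau=0$ if there is none. In general $\hat\tau$ need not approach $\tau$. Suppose, however, that every stratum law gives mass at least $\kappa y^2$ to $(\tau-y,\tau]$ for $0<y\le\tau$. In a sample of size $m$ from such a law, $P(\tau-\hat\tau\ge y)\le e^{-\kappa^2my^2}$, and early stopping changes the contrast by at most $\tau-\hat\tau$. Adding this term to the stratum error in the proof gives Theorem \ref{t2} for that version too.

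\subsection{Optimality of the Signal Strength}
\begin{theorem}\label{t3}
Fix a censoring scheme satisfying Condition \ref{c1} or \ref{c2} with $\kappa\le1/(2\tau)$, and let $0<d\le\tau/6$. There are laws $P_1,\dots,P_p$ satisfying Condition \ref{c3} such that, under $P_l$, we have $\M_*=\{l\}$, $d_l=d$ and $d_j=0$ for $j\ne l$. Every selection rule $\tilde\M$, even one that sees the uncensored failure times, satisfies for all $q\ge1$
\[
\min_{l}P_l\big(\M_*\subset\tilde\M,\ |\tilde\M|\le q\big)\le(q/p)^{1/2}\exp(5nd^2/\tau^2).
\]
\end{theorem}

For $q\le\sqrt p$ and $d\le(\tau/5)\sqrt{\log p/n}$, the bound is at most $p^{-1/20}$. By Corollary \ref{k2}, RMST screening recovers $\M_*$ exactly in the same models, with probability at least $1-b_1/p$, once $d$ is a large enough constant multiple of $\sqrt{\log p/n}$. So this order is optimal, and interval censoring affects only the constant. For signals of order $n^{-\phi}$ the critical order of $\log p$ is $n^{1-2\phi}$. In particular, the range $p=o(e^n)$ mentioned in \cite{cll} cannot be combined with a selected set of polynomial size at such signals.

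\section{Discussion}
RMST screening attains the optimal order of signal under right censoring and under mixed case interval censoring. It needs no smoothing parameter and no trimming of a fixed fraction of extreme strata. Theorem \ref{t1} may also be useful in other problems that require many Turnbull estimators at once.

The results are theoretical, and the constants have not been optimized. Censoring is assumed independent of the features. For separated visits we have not removed the lower bound \eqref{adm} on the failure density. Visits on a fixed grid fall outside Condition \ref{c2}, and there the RMST is not identified.

\appendix
\section{Appendix: Proofs}
Except in the proof of Theorem \ref{t3}, we rescale time so that $\tau=1$, adjusting $\kappa$ and $L$ accordingly.

The first lemma is the main step. Its system \eqref{sys} is a discrete, mixed case form of the integral equation of Geskus and Groeneboom \cite{gg97,gg99}, who also bound solutions by examining their extrema. What is new is a bound on the slopes that is uniform over all admissible laws.

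\begin{lemma}\label{l1}
Under Condition \ref{c2} there is a constant $B$ such that, for each admissible $\mu$, some measurable function $\psi$ on cells has $|\psi|\le B$ and the following properties.
\begin{enumerate}
\item[(a)] $\int_{\{I\ni t\}}\psi\,dH=t\wedge1-\theta(\mu)$ for every $t>0$.
\item[(b)] There are probability laws $\sigma_\pm$ with $f_{\sigma_\pm}=(1\pm\psi/B)f_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be large and $\delta=1/N$. Put $D_k=((k-1)\delta,k\delta]$ for $1\le k\le N$, and $D_{N+1}=(1,\infty)$. Define
\[
m_k=(1-\delta)\mu(D_k)+\frac{\delta}{N+1},\qquad x_r=\sum_{k\le r}m_k,
\]
so that $0=x_0<\dots<x_{N+1}=1$. Give a visit in $D_k$ the \emph{inner} label $k$, and give the endpoints $0$ and $\infty$ the \emph{outer} labels $0$ and $N+1$. Set $\pi_s=\delta$ for inner $s$ and $\pi_s=1$ for outer $s$.

For $r<s$, let $H_{rs}=H_{sr}$ be the $H$-measure of the cells whose endpoints have labels $r$ and $s$. This is the probability that $r$ and $s$ are consecutive among the labels used by a subject. Let $g_r$ be the probability that the inner label $r$ is used. By Condition \ref{c2}, for inner $r$ and large $N$,
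\begin{equation}\label{cons}
g_r=\sum_{s<r}H_{rs}=\sum_{s>r}H_{rs},\qquad \kappa\delta/2\le g_r\le2L\delta,\qquad H_{rs}\le L\delta\pi_s .
\end{equation}
Consider the system
\begin{equation}\label{sys}
\sum_{s\ne r}H_{rs}\frac{z_r-z_s}{|x_r-x_s|}=\delta\quad(1\le r\le N),\qquad z_0=z_{N+1}=0.
\end{equation}
By \eqref{cons}, each inner label is joined to $N+1$ by a path of positive weights. The system is thus positive definite and has a unique solution. It cannot have its minimum at an inner label, so $z\ge0$. Put
\[
\psi_{rs}=\psi_{sr}=\frac{z_r-z_s}{x_s-x_r},\qquad M=\max_{r\ne s}|\psi_{rs}|,\qquad W_r=\frac1\delta\sum_{s\ne r}H_{rs}|\psi_{rs}|\quad(r\text{ inner}).
\]
We often use that $\psi_{rs}$ is a convex combination of $\psi_{rt}$ and $\psi_{ts}$ when $r<t<s$. Steps 1--5 show that $M\lesssim1$, and in them we may assume $M\ge1$.

\medskip\noindent\emph{Step 1: $z$ is bounded.}
Multiplying \eqref{sys} by $z_r$ and summing gives
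\[
\mathcal E:=\sum_{r<s}H_{rs}\frac{(z_r-z_s)^2}{x_s-x_r}=\delta\sum_rz_r .
\]
For one subject, let $Q$ be the sum of $(z_r-z_s)^2/(x_s-x_r)$ over consecutive used labels. Then $EQ=\mathcal E$, and by Cauchy--Schwarz every used label has $z_r\le Q^{1/2}$. Hence
\[
\kappa\mathcal E/2\le\sum_{r=1}^Ng_rz_r\le E(KQ^{1/2})\le(L\mathcal E)^{1/2},
\]
so $\mathcal E\lesssim1$. At a label $r$ maximizing $z$, equation \eqref{sys} gives $\delta\ge\sum_sH_{rs}(z_r-z_s)\ge\kappa\delta z_r-L\delta\mathcal E$. Thus $\max_rz_r\lesssim1$.

\medskip\noindent\emph{Step 2: short cells.}
Let $b=\kappa/(16L)$ and $\ell=2\lfloor b/(2\delta)\rfloor$. For inner labels $r<s\le r+\ell$,
\begin{equation}\label{dich}
H_{rs}\ge\kappa\delta^2/4\qquad\text{or}\qquad x_s-x_r\ge\kappa\delta(s-r)/4 .
\end{equation}
Indeed, if the first inequality fails, then $h<\kappa/4$ somewhere on $D_r\times D_s$. The Lipschitz bound gives $h(t,t)\le\kappa/2$ on $D_r\cup\dots\cup D_s$, and \eqref{adm} gives the second inequality.

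In the first case $\delta|\psi_{rs}|\lesssim\delta^{-1}H_{rs}|\psi_{rs}|$. In the second case, Step 1 gives
\[
|\psi_{rs}|\lesssim\min\Big\{M,\frac1{\delta(s-r)}\Big\}\le\Big\{\frac M{\delta(s-r)}\Big\}^{1/2}.
\]
Summing over $s$ on both sides of $r$, we obtain for every inner $r$
\begin{equation}\label{short}
\delta\sum_{s\text{ inner},\ 0<|s-r|\le\ell}|\psi_{rs}|\lesssim W_r+M^{1/2}.
\end{equation}
The two formulas for $g$ show that $h_0\ge\kappa/2$ on $(0,b]$ and $h_1\ge\kappa/2$ on $[1-b,1]$. So for inner $r$,
\begin{equation}\label{ends}
|\psi_{0r}|\lesssim W_r\quad(r\le\ell),\qquad|\psi_{r,N+1}|\lesssim W_r\quad(r>N-\ell).
\end{equation}

\medskip\noindent\emph{Step 3: the average slope.}
Rank the inner labels by decreasing $z_r$, breaking ties arbitrarily, and let $\rho(r)$ be the rank. Give the outer labels rank $N+1$. Sum \eqref{sys} over the labels of rank at most $k$. Pairs within this set cancel, and the remaining terms are nonnegative. Hence
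\[
\sum_{\rho(r)\le k<\rho(s)}H_{rs}|\psi_{rs}|=k\delta\le1\qquad(1\le k\le N).
\]
The case $k=N$ shows that pairs of an inner and an outer label contribute $1$ to $\sum_{r<s}H_{rs}|\psi_{rs}|$. Averaging over $k$ gives
\[
\sum_{r<s}H_{rs}|\psi_{rs}|\,\delta|\rho(r)-\rho(s)|\le1.
\]
So inner pairs with $\delta|\rho(r)-\rho(s)|>M^{-1/2}$ contribute at most $M^{1/2}$. There are at most $N^2M^{-1/2}$ other inner pairs, and each contributes at most $L\delta^2M$. Therefore $\delta\sum_rW_r\lesssim M^{1/2}$.

Let $\Gamma(l)=\delta^2\sum|\psi_{rs}|$, summed over inner pairs with $0<s-r\le l$. By \eqref{short}, $\Gamma(\ell)\lesssim M^{1/2}$. Splitting a pair at $\lfloor(r+s)/2\rfloor$ shows that $\Gamma(2l)\le5\Gamma(l)$, because a given pair arises at most twice as a left half and twice as a right half. Since $N/\ell\lesssim1$, we get $\Gamma(N)\lesssim M^{1/2}$.

For the pairs $(0,s)$, use \eqref{ends} if $s\le\ell$. For inner $s>\ell$, use $|\psi_{0s}|\le\ell^{-1}\sum_{r=1}^{\ell}(|\psi_{0r}|+|\psi_{rs}|)$. The label $N+1$ is treated symmetrically, and $\psi_{0,N+1}=0$. Altogether,
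\begin{equation}\label{avg}
\sum_{r<s}\pi_r\pi_s|\psi_{rs}|\lesssim M^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: individual slopes.}
Fix an inner $r$. If $z_s>z_r>z_{s'}$, then
\[
z_s-z_{s'}=|\psi_{rs}||x_r-x_s|+|\psi_{rs'}||x_r-x_{s'}|,
\]
and so $|\psi_{ss'}|\ge\min(|\psi_{rs}|,|\psi_{rs'}|)\ge|\psi_{rs}||\psi_{rs'}|/M$. Let $U_+$ and $U_-$ be the sums of $\pi_s|\psi_{rs}|$ over $\{s:z_s>z_r\}$ and $\{s:z_s<z_r\}$. By \eqref{avg}, $U_+U_-\lesssim M^{3/2}$, so $\min(U_+,U_-)\lesssim M^{3/4}$. By \eqref{sys}, the sums of $H_{rs}|\psi_{rs}|$ over these two sets differ by exactly $\delta$. With \eqref{cons}, this gives $W_r\lesssim M^{3/4}$ for every inner $r$.

It follows that for distinct inner $r,s$,
\begin{equation}\label{point}
|\psi_{rs}|\lesssim\frac{M^{3/4}}{\delta|s-r|},\qquad|\psi_{0r}|+|\psi_{r,N+1}|\lesssim M^{3/4}.
\end{equation}
For $s=r+1$ the first bound is contained in \eqref{short}. For $2\le s-r\le\ell$, average $|\psi_{rs}|\le|\psi_{rt}|+|\psi_{ts}|$ over $r<t<s$ and apply \eqref{short} at $r$ and at $s$. For $s-r>\ell$, split into pieces with lengths in $[\ell/2,\ell]$ and use the convex combination property. The second bound follows from \eqref{ends} and the first bound, splitting at the label $1$ or $N$ when needed.

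\medskip\noindent\emph{Step 5: the largest slope.}
The maximum $M$ is attained at an adjacent pair $(k-1,k)$. If $k=1$ or $k=N+1$, then \eqref{point} gives $M\lesssim1$. Otherwise let $\xi$ be the sign of $\psi_{k-1,k}$ and put $u_{rs}=M-\xi\psi_{rs}\ge0$, so that $u_{k-1,k}=0$. By \eqref{cons} and \eqref{sys},
\[
\sum_{s>r}H_{rs}u_{rs}-\sum_{s<r}H_{rs}u_{rs}=-\xi\delta\qquad(r=k-1,\,k).
\]
Subtracting these two equations gives
\[
0=\sum_{s>k}(H_{ks}u_{ks}-H_{k-1,s}u_{k-1,s})+\sum_{s<k-1}(H_{k-1,s}u_{k-1,s}-H_{ks}u_{ks}).
\]
For $s>k$ we have $u_{k-1,s}=\{1-m_k/(x_s-x_{k-1})\}u_{ks}\le(1-m_k)u_{ks}$. Likewise $u_{ks}\le(1-m_k)u_{k-1,s}$ for $s<k-1$. Define
\[
\alpha_s=\begin{cases}H_{ks}-(1-m_k)H_{k-1,s},&s>k,\\ H_{k-1,s}-(1-m_k)H_{ks},&s<k-1.\end{cases}
\]
Then $\sum_{s>k}\alpha_su_{ks}+\sum_{s<k-1}\alpha_su_{k-1,s}\le0$, and therefore
\begin{equation}\label{maxp}
M\sum_s\alpha_s\le\sum_{s>k}|\alpha_s||\psi_{ks}|+\sum_{s<k-1}|\alpha_s||\psi_{k-1,s}|.
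\end{equation}
By \eqref{cons}, and \eqref{dich} for the pair $(k-1,k)$, for large $N$
\[
\sum_s\alpha_s=m_k(g_{k-1}+g_k-2H_{k-1,k})+2H_{k-1,k}\gtrsim\delta(\delta+m_k).
\]
Condition \ref{c2}(a) gives $\sum_{s\ne k-1,k}|H_{ks}-H_{k-1,s}|\le3L\delta^2$, so $\sum_s|\alpha_s|\lesssim\delta(\delta+m_k)$.

Let $0<\eta<b$. At most $2\eta/\delta$ of the inner labels $s$ in \eqref{maxp} lie within $\eta/\delta$ of $\{k-1,k\}$. For each of them the Lipschitz bound near the diagonal gives $|\alpha_s|\le L\delta^2(\delta+m_k)$. Bound their slopes by $M$, and all other slopes by \eqref{point}. Dividing \eqref{maxp} by $\delta(\delta+m_k)$, we get
\[
M\lesssim\eta M+M^{3/4}/\eta .
\]
Taking $\eta$ to be a small constant proves $M\le B$ for a constant $B$ and all large $N$.

\medskip\noindent\emph{Step 6: passage to the limit.}
Put $y_k=\sum_{r<k\le s}H_{rs}\psi_{rs}$ for $1\le k\le N+1$. Equation \eqref{sys} says that $y_{k+1}-y_k=\delta$. By \eqref{cons}, $\sum_km_ky_k=\sum_{r<s}H_{rs}(z_r-z_s)=0$. Hence $y_k=k\delta-\sum_lm_l\,l\delta$.

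Let $\psi_N(I)=\psi_{rs}$ if the endpoints of $I$ have labels $r<s$, and $\psi_N(I)=0$ if the labels agree. Cells with an endpoint in a given inner bin have $H$-measure $O(\delta)$. So for fixed $t$, and $k$ with $t\in D_k$,
\[
\int_{\{I\ni t\}}\psi_N\,dH=y_k+O(\delta)\longrightarrow t\wedge1-\theta(\mu).
\]
Along a subsequence, $\psi_N$ converges weakly in $L^2(H)$ to some $\psi$ with $|\psi|\le B$. This proves (a).

The piecewise linear interpolants of the points $(x_r,z_r)$ are $B$-Lipschitz. Along a further subsequence they converge uniformly to a $B$-Lipschitz function $\Phi$ with $\Phi(0)=\Phi(1)=0$. Let $F$ be the distribution function of $\mu$. If $r$ is the label of a fixed endpoint $u$, then $x_r\to F(u)$ by right continuity. So on every cell with endpoints $u<v$ and $\mu(I)>0$,
\[
\psi_N(I)\to\{\Phi(F(u))-\Phi(F(v))\}/\mu(I).
\]
By bounded convergence we may take $\psi$ equal to this limit on such cells. The functions $F\mp\Phi(F)/B$ are distribution functions, and their laws satisfy (b).
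\end{proof}

Entropy bounds for interval censoring appear in \cite{vdg}. We need one that assumes nothing about the failure law.

\begin{lemma}\label{l2}
Under Condition \ref{c2}, for $0<\epsilon\le1$, the bracketing numbers of $\{\sqrt{f_\sigma}:\sigma\text{ a probability law}\}$ in $L^2(H)$ satisfy $\log N_{[\,]}(\epsilon)\lesssim\epsilon^{-1}\log^{3/2}(e/\epsilon)$.
\end{lemma}

\begin{proof}
Fix an integer $D\ge2$ and divide $(0,1]$ into $D^2$ equal intervals. Given $\sigma$, mark those that contain one of its quantiles of levels $1/D,2/D,\dots,1$. Cut $(0,1]$ at the multiples of $1/D$ and at the ends of the marked intervals. This gives at most $3D$ blocks, with lengths $l_r$ and $\sigma$-masses $m_r$. A block is either marked, or has length and mass at most $1/D$. In both cases $l_rm_r\le D^{-2}$. Append $(1,\infty)$ as a last block.

Let $f^+(I)$ be the mass of the blocks meeting $I$, and $f^-(I)$ the mass of the blocks contained in $I$. Then $f^-\le f_\sigma\le f^+$. If the endpoints of $I$ are interior to blocks $r\le s$, then, with $0/0=0$,
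\[
\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\frac{2(m_r^2+m_s^2)}{m_r+\dots+m_s}.
\]
For an endpoint $0$ or $\infty$, the corresponding term in the numerator is absent. For each $s$, summing over bounded blocks,
\[
\sum_{r\le s}\frac{l_rm_r^2}{m_r+\dots+m_s}\le D^{-2}+D^{-2}(1+\log D^2).
\]
Here the blocks with $m_r<D^{-2}$ give the first term. For the others, use $l_rm_r\le D^{-2}$ and compare the sum with $\int dy/y$. The symmetric bound holds for fixed $r$.

Since $h,h_0,h_1\le L$, it follows that $\int(\sqrt{f^+}-\sqrt{f^-})^2dH\lesssim D^{-2}\log D$. Round the block masses to multiples of $D^{-3}$, upward in $f^+$ and downward in $f^-$. This changes $f^\pm$ by at most $4D^{-2}$ and so preserves the bound. There are at most $(D^2+1)^D(D^3+1)^{3D+1}=e^{O(D\log D)}$ resulting brackets. Take $D$ of order $\epsilon^{-1}\log^{1/2}(e/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
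\emph{Interval censoring.} We perturb the estimator in a direction computed at the true law, an idea used by Shen \cite{shen}, and work with a bounded likelihood ratio, as in the theory of convex models \cite{vdg}.

Write $f=f_\mu$ and $\hat f=f_{\hat\mu}$, and let $P$ and $\Pn$ be the true and empirical laws of $A$. Lemma \ref{l1}(a) and Fubini's theorem give $\int\psi f_\sigma\,dH=\theta(\sigma)-\theta$ for every law $\sigma$. In particular $P\psi=0$. Fix a sign and put
\[
w=1\pm\psi/B\in[0,2],\qquad\zeta_\sigma=\frac{f_\sigma-f}{f_\sigma+f}\quad(0/0=0),\qquad\zeta=\zeta_{\hat\mu}.
\]
The derivative of the log-likelihood at $\hat\mu$ toward $\sigma_\pm$ is nonpositive, so $\Pn(wf/\hat f)\le1$. Wherever $\hat f>0$,
\[
f/\hat f-(1-2\zeta)=\frac{(f-\hat f)^2}{\hat f(f+\hat f)}\ge0.
\]
Hence $\pm\Pn\psi/B\le2\Pn(w\zeta)$. The identity $2\zeta f=(\hat f-f)-\zeta^2(f+\hat f)$ gives
\[
2P(w\zeta)=\pm\frac{\hat\theta-\theta}B-\int w\zeta^2(f+\hat f)\,dH\le\pm\frac{\hat\theta-\theta}B-\frac12P\{(w\zeta)^2\}.
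\]
With $\mathcal G=\{w\zeta_\sigma:\sigma\text{ a probability law}\}$, every maximizer therefore satisfies
\begin{equation}\label{basic}
\pm\frac{\Pn\psi-(\hat\theta-\theta)}B\le\sup_{\chi\in\mathcal G}\Big\{2(\Pn-P)\chi-\frac12P\chi^2\Big\}.
\end{equation}

The class $\mathcal G$ is bounded by $2$ and is pointwise separable on $\{f>0\}$. There $\zeta_\sigma$ is an increasing function of $\sqrt{f_\sigma}$ with derivative at most $2/\sqrt f$. So the entropy bound of Lemma \ref{l2} holds for $\mathcal G$ in $L^2(P)$. Put
\[
Z(a)=\sup_{\chi\in\mathcal G,\ P\chi^2<a^2}|(\Pn-P)\chi|,\qquad J(a)=\int_0^a\{1+\log N_{[\,]}(\epsilon,\mathcal G,L^2(P))\}^{1/2}d\epsilon .
\]
We use two standard results for uniformly bounded classes. Lemma 3.4.2 of \cite{vw} states that
\[
EZ(a)\lesssim J(a)/\sqrt n+J(a)^2/(a^2n).
\]
Talagrand's inequality \cite{bousquet} gives $Z(a)\lesssim EZ(a)+a\sqrt{y/n}+y/n$ with probability at least $1-e^{-y}$.

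Let $r_n^2=n^{-2/3}\log(en)$. For $a\ge r_n$ the entropy bound gives $J(a)/\sqrt n\lesssim ar_n$, and so $EZ(a)\lesssim ar_n$. Set $r^2=r_n^2+x/n$, and take $a=2^kr$ and $y=x+k$ for $k=0,1,\dots$. With probability at least $1-2e^{-x}$,
\[
Z(2^kr)\lesssim2^k\sqrt{k+1}\,r^2\qquad\text{for all }k\ge0.
\]
On this event, functions with $P\chi^2<r^2$ contribute $\lesssim r^2$ to \eqref{basic}. Those with $4^{k-1}r^2\le P\chi^2<4^kr^2$ contribute at most $\{c'2^k\sqrt{k+1}-4^{k-1}/2\}r^2$ for a constant $c'$, which is $\lesssim r^2$ uniformly in $k$. Using both signs proves (i).

By (i), Hoeffding's inequality and $|\hat\theta-\theta|\le1$, we have $|\hat\theta-\theta|\lesssim\sqrt{(1+x)/n}$ with probability at least $1-6e^{-x}$. This proves (ii) under Condition \ref{c2}.

\medskip\noindent\emph{Right censoring.} An inequality of this kind is due to Bitouz\'e, Laurent and Massart \cite{blm}, and we include a short derivation. Let $S(s)=P(T>s)$, $G(s)=P(C\ge s)$, $R(s)=P(Y\ge s)$ and $N(s)=P(Y\le s,\Delta=1)$. Let $R_n,N_n$ be the empirical versions, $d\hat\Lambda=dN_n/R_n$, and $\Pi(s,t]=\prod_{s<u\le t}(1-d\hat\Lambda(u))$. The product rule applied to $s\mapsto S(s)\Pi(s,t]$ gives, for $t\le1$,
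\begin{align*}
S(t)-\hat S(t)&=\int_{(0,t]}\Pi(s,t]\{S(s-)\,d\hat\Lambda(s)-d\mu(s)\}\\
&=\int_{(0,t]}\frac{\Pi(s,t]}{G(s)}\{d(N_n-N)(s)-(R_n-R)(s)\,d\hat\Lambda(s)\}.
\end{align*}
The ratio is nondecreasing in $s$ and lies in $[0,1/\kappa]$. Also $\int_{(0,t]}\Pi(s,t]\,d\hat\Lambda(s)=1-\hat S(t)\le1$. Hence
\[
\sup_{t\le1}|\hat S(t)-S(t)|\le\kappa^{-1}\big(2\|N_n-N\|_\infty+\|R_n-R\|_\infty\big).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, each norm exceeds $y$ with probability at most $2e^{-2ny^2}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{k1}]
In a sample of size $m$ we have $\hat\theta-\theta=m^{-1}\sum_{i\le m}\psi_i+R_m$, where the $\psi_i$ are independent and identically distributed with mean zero and variance $\sigma_0^2$, and $\sqrt mR_m\to0$ in probability. This is Theorem \ref{t1}(i) under interval censoring, and the classical asymptotic linearity of the Kaplan--Meier estimator under right censoring \cite{gj}. Theorem \ref{t1}(ii) gives uniform integrability, so $\sqrt m\,E|R_m|\to0$.

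Sort the subjects by $X_j$. By independence their outcomes remain a random sample, and each stratum is an initial or a final segment. The remainders and the ignored strata contribute to $\sqrt n\,\hat d_j$ a term with mean absolute value
\[
O\Big(n^{-1/2}+n^{-1/2}\sum_{m\le n}(E|R_m|+E|R_n|)\Big)=o(1).
\]
With $Z_m=\sum_{i\le m}\psi_i-(m/n)\sum_{i\le n}\psi_i$, we obtain
\[
\sqrt n\,\hat d_j=\frac1n\sum_{m=1}^{n-1}\frac{|Z_m|/\sqrt n}{(m/n)(1-m/n)}+o_P(1).
\]
Since $E|Z_m|\le\sigma_0\{m(n-m)/n\}^{1/2}$, the terms with $\min(m,n-m)\le\eta n$ have total mean $O(\sqrt\eta)$. The same holds for the corresponding part of the limiting integral. Apply Donsker's theorem on $[\eta,1-\eta]$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $j$ and write $X_i=X_{ji}$. Let $e_i^k=|\hat\theta_j^k(X_i)-\theta_j^k(X_i)|$ if the stratum has more than five subjects. Otherwise let $e_i^k=1$, except that $e_i^k=0$ if the stratum has probability zero. With $\bar e^k=n^{-1}\sum_ie_i^k$, almost surely
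\begin{equation}\label{split}
|\hat d_j-d_j|\le\bar e^1+\bar e^2+2|\hat\theta-\theta|+\Big|\frac1n\sum_{i,k}|\theta_j^k(X_i)-\theta|-d_j\Big|.
\end{equation}
The law $\mu$ is a mixture of stratum laws and so is admissible. The last two terms have tails of the form \eqref{conc}, by Theorem \ref{t1}(ii) and Hoeffding's inequality.

Let $N_i^1=\#\{l:X_l\ge X_i\}$ and $N_i^2=\#\{l:X_l\le X_i\}$. We claim that for a constant $c_1$,
\begin{equation}\label{mgf}
E\big[\exp\{c_1N_i^k(e_i^k)^2\}\mid N_i^k\big]\le2,\qquad k=1,2.
\end{equation}
It suffices to prove $P(e_i^k>\epsilon\mid X_i=x,N_i^k=m)\lesssim e^{-c_2m\epsilon^2}$ for a constant $c_2$. As $e_i^k\le1$, we may assume that $\epsilon\le1$ and that $m$ exceeds a large constant.

For $k=1$ the stratum contains $m-1$ independent failure times from the law $\mu_x$ given $X_j\ge x$, and one from the law $\mu'$ given $X_j=x$. The mixture $\bar\mu=(1-1/m)\mu_x+\mu'/m$ is admissible with $\kappa/2$ in place of $\kappa$, and $|\theta(\bar\mu)-\theta(\mu_x)|\le1/m$. A random sample of size $m$ from $\bar\mu$ draws exactly once from the component $\mu'$ with probability $(1-1/m)^{m-1}\ge1/e$. So any event concerning the unordered stratum has at most $e$ times its probability under that sample. Theorem \ref{t1}(ii) gives the required bound.

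For $k=2$ we may assume $P(X_j<x)>0$. Given its size, the stratum is a random sample from an admissible law. The size is binomial with $m-1$ trials and success probability at least $1/L$, by Condition \ref{c3}(a). It falls below $(m-1)/(2L)$ with probability at most $e^{-(m-1)/(8L)}$. Theorem \ref{t1}(ii) again gives the bound, and \eqref{mgf} is proved.

The $l$th smallest of $N_1^k,\dots,N_n^k$ is at least $l$. So the weights $\omega_i=(4nN_i^k)^{-1/2}$ have sum at most one, and $\sqrt n\,\bar e^k/2=\sum_i\omega_i(N_i^k)^{1/2}e_i^k$. The function $y\mapsto e^{c_1y^2}-1$ is convex and vanishes at zero. By Jensen's inequality and \eqref{mgf},
\[
E\big[e^{c_1n(\bar e^k)^2/4}-1\big]\le\sum_iE\big[\omega_i\{e^{c_1N_i^k(e_i^k)^2}-1\}\big]\le E\sum_i\omega_i\le1.
\]
Markov's inequality and \eqref{split} prove \eqref{conc}. An active feature is missed only if $|\hat d_j-d_j|>\gamma_n$, so a union bound completes the proof.
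\end{proof}

\begin{proof}[Proof of Corollary \ref{k2}]
By \eqref{conc}, $\max_j|\hat d_j-d_j|\le\gamma_n/2$ with the stated probability. Both inclusions hold on this event, and at most $2\sum_jd_j/\gamma_n$ features have $d_j\ge\gamma_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use the standard second moment method. Under $P_0$, let $T/\tau,X_1,\dots,X_p$ be independent and uniform on $(0,1)$. Put $s(u)=\operatorname{sgn}(u-1/2)$ and $a=2d/(\tau\log2)<1/2$. Let $P_l$ have density $1+a\,s(X_l)s(T/\tau)$ with respect to $P_0$. The conditional density of $T$ is at least $1/(2\tau)$, so Condition \ref{c3} holds.

Under $P_l$ the other features are independent of $(T,X_l)$, and $E(T\mid\boldsymbol X)=\tau/2+a\tau s(X_l)/4$. Hence $d_j=0$ for $j\ne l$, and
\[
d_l=\frac{a\tau}4\int_0^1\frac{\min(u,1-u)}{u(1-u)}\,du=\frac{a\tau\log2}2=d.
\]
The likelihood ratio of $n$ subjects has second moment $(1+a^2)^n$ under $P_0$. The events $\Omega_l=\{l\in\tilde\M,\ |\tilde\M|\le q\}$ satisfy $\sum_lP_0(\Omega_l)\le q$, so $P_0(\Omega_l)\le q/p$ for some $l$. For this $l$, Cauchy--Schwarz gives $P_l(\Omega_l)\le(q/p)^{1/2}e^{na^2/2}$. Finally, $a^2/2\le5d^2/\tau^2$.
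\end{proof}

\end{document}
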